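# A Chernoff–Savage Theorem for High-Dimensional Regression with an Unknown Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests in the non-parametric Box-Cox model protect against a wrong choice of scale for the response. Their theory assumes normal errors and does not say how much power the protection costs. We show that normality can be dropped and that no power need be lost, provided the tested covariates have a linear regression on the others with independent innovations. We fit the transformation by a convex partial penalized Box-Cox regression on leverage-weighted ranks and apply an $F$-test to the residuals. With Gaussian innovations the test has exact level, and it is asymptotically at least as powerful as the $F$-test of an oracle who knows the transformation. Subject to a bound on the nuisance signal, this comparison is uniform over all residual vectors, so it needs no independence, moment or density assumption. It allows proportionally many tested and unpenalized coefficients, and exponentially many penalized ones. For i.i.d. errors with finite variance, the test ties with the oracle at the normal law and is strictly more efficient at every other law. For errors with finite Fisher information, the result extends to non-Gaussian innovations, including randomized treatments.

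**Keywords:** High-dimensional testing, Box-Cox model, Non-parametric transformation, Rank test, Asymptotic relative efficiency

## 1 Introduction

Standard tests for high-dimensional regression coefficients, such as those of van de Geer et al. (2014) and Shi et al. (2019), treat the scale of the response as known. Following Box and Cox (1964), Zhou and Zou (2024) instead assume that $g(Y)$ follows a normal linear model for an unspecified increasing function $g$. They construct composite probit tests that do not depend on $g$, derive their limiting distributions, and ask how the dichotomized responses should be weighted to gain power. Ham, Yu and Jacobson (2026) treat the same model with streaming data, and Bickel and Ritov (1997) and Hoff and Basu (2026) study its rank likelihood in fixed dimension. These works all take the error law as known.

A user who gives up the $F$-test for a transformation-invariant test would like to know that the exchange is safe. The new test should remain valid when the errors are not normal, and it should not lose power against the $F$-test, even when the latter is run on the right scale. In the two-sample problem this is the theorem of Chernoff and Savage (1958): the normal scores test has Pitman efficiency at least one relative to the $t$-test, with equality only at the normal law. We prove such a theorem for regression with nuisance covariates on an unknown scale.

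The closest earlier result is due to Chen and Loh (1992). They showed that a fitted Box-Cox power transformation never lowers the efficiency of the two-sample $t$-test or the one-way $F$-test against location shifts, and Chen (1995) extended this to other families of transformations. Deb, Bhattacharya and Sen (2021) give multivariate Chernoff–Savage bounds. With covariates, Ghosh et al. (2021) obtain the lower bound 0.864 for ranks of least squares residuals, which requires the scale to be known. Lou et al. (2026) compare a covariate-adjusted Wilcoxon test with the unadjusted $t$-test.

Three difficulties arise. First, normal scores no longer suffice, because they destroy the linearity of the nuisance regression (Remark 2.2). Second, the score function must therefore be learned jointly with a high-dimensional regression, under a working likelihood that is wrong. Third, classical efficiency calculations fix a smooth error density, and even the finite-population analysis of Ghosh et al. (2021) imposes smoothness on the outcomes.

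Our contributions are the following.

1. We construct a rank test with an exact $F$ null distribution (Theorem 1).
2. We prove that it is asymptotically at least as powerful as the oracle $F$-test, uniformly over arbitrary residual vectors (Theorem 2). We know of no earlier Chernoff–Savage theorem with this uniformity, even without nuisance covariates.
3. We show that the normal law is the only i.i.d. case of equality (Theorem 3).
4. We extend the result to non-Gaussian designs (Theorem 4), and show that some condition on the design is necessary (Proposition 2).

Section 2 introduces the model and the estimator. Section 3 defines the test and states its properties, and Section 4 discusses the limits of the results. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|A\|_\infty$ for the largest absolute row sum of a matrix. Scalar functions act on vectors coordinatewise, and $w^{[B]}=\max\{-B,\min(w,B)\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The level $\alpha\in(0,1)$ is fixed, a subscript $\alpha$ marks an upper quantile, and $\mathcal P_r(\nu)=\mathbb P\{\chi_r^2(\nu)>\chi^2_{r,\alpha}\}$. Unless stated otherwise, the positive constants $c$ and $C$ depend only on the constant $c_0$ in (A2).

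## 2 Box-Cox Model with Arbitrary Errors

Let $D\in\mathbb R^{n\times r}$ contain the tested covariates. The nuisance covariates $X=(X_0,X_1)$ are fixed or conditioned upon. The block $X_0$ includes the intercept and will not be penalized. The block $X_1\in\mathbb R^{n\times p}$ will be penalized and may be absent. We assume

$$
g(Y)=D\theta+X\beta^*+\varepsilon,\qquad D=X_0\Gamma_0+X_1\Gamma_1+U,
$$

where $g$ is unknown and strictly increasing. The rows of $U$ are i.i.d. with mean zero and unknown positive definite covariance $\Sigma$, and $U$ is independent of $\varepsilon$. Substitution gives

$$
g(Y)=X_0\beta_0+X_1\beta_1+U\theta+\varepsilon,\qquad \beta_j=\beta_j^*+\Gamma_j\theta. \tag{1}
$$

We test $H_0:\theta=0$. Any homogeneous linear hypothesis takes this form after a linear change of covariates.

Let $A$ be the orthogonal projection onto the complement of the column space of $X_0$. Put $a_i=A_{ii}$ and $N=\sum_i a_i$, and assume $r<N$.

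### 2.1 Estimation: Partial Penalized Box-Cox Regression on Ranks

Define the leverage-weighted ranks

$$
s_i=\frac1N\sum_{j=1}^n a_j1\{Y_j<Y_i\}.
$$

For $I_k=((k-1)/K,k/K)$, $k=1,\dots,K$, let

$$
\ell_k(s)=K\int_{I_k}1\{s>v\}\,dv,\qquad R_{ik}=\ell_k(s_i).
$$

Each column of $R$ is an average of dichotomized responses. When $\delta\in\mathbb R^K$ has positive entries, $R\delta$ is an increasing piecewise linear transformation of the ranks.

Put $L=\log(p+3)$ and $q=1+1/L$, so that $\|b\|_q\le\|b\|_1\le3\|b\|_q$ on $\mathbb R^p$. For $\zeta=(\delta,b)$ and $\lambda>0$, define

$$
e(\zeta)=N^{-1/2}A(R\delta-X_1b),\qquad
J(\zeta)^2=\|e(\zeta)\|^2+\frac{\|\delta\|^2}{K}+\lambda\|b\|_q^2 .
$$

Then $J$ is a norm. Our estimator is

$$
\hat\zeta=(\hat\delta,\hat b)=\arg\min_{\delta>0,\;b}\Big\{\frac12J(\zeta)^2-\frac1K\sum_{k=1}^K\log\delta_k\Big\}. \tag{2}
$$

The objective is differentiable and strictly convex, and it diverges at infinity and at the boundary. Hence the minimizer exists and is unique. It is a penalized normal likelihood for a transformation model (compare Hothorn, Möst and Bühlmann, 2018), with the logarithmic term playing the role of the Jacobian. The $\ell_q$ substitute for the Lasso penalty comes from Koltchinskii (2009).

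The following property explains why this likelihood is appropriate without normality.

**Proposition 1.** *Among all $\zeta$ with $\delta>0$ and $J(\zeta)=1$, the estimator $\hat\zeta$ is the only one that satisfies*

$$
\frac1K\sum_{k=1}^K\frac{\delta_k}{\delta_k^\circ}\ge\frac1{J(\zeta^\circ)}\quad\text{for every }\zeta^\circ\text{ with }\delta^\circ>0. \tag{3}
$$

**Remark 2.1.** Suppose a small effect is additive on the scale $R\delta^\circ$. The left side of (3) is the average slope with which the effect passes to the scale $R\delta$, whose penalized noise level is one. The right side is the corresponding signal-to-noise ratio on the scale $R\delta^\circ$ itself. So the Box-Cox scale is the only one that matches every rival scale on that rival's own alternatives. The log-optimal portfolio has an analogous property (Bell and Cover, 1980).

**Remark 2.2.** Normal scores followed by least squares have no such guarantee. Let $W=\beta x+\varepsilon$, with $x$ uniform on $[0,1]$ and $\varepsilon$ standard normal, and let $Z=\Phi^{-1}(F_W(W))$. As $\beta\to\infty$, $Z\to\Phi^{-1}(x)$ in $L^2$. The residual variance of $Z$ on $x$ therefore tends to $1-3/\pi>0$, while the average slope $\mathbb E(dZ/dW)=\mathbb E(\varepsilon Z)$ tends to zero.

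## 3 Partial Penalized Box-Cox $F$-Test

### 3.1 Test Statistic

Let $\hat e=e(\hat\zeta)$ and $\omega=\hat e/\|\hat e\|$. If $\hat e=0$, let $\omega$ be a fixed unit vector in the range of $A$.

Until Section 3.4 we take $\Gamma_1$ as known, so that $AU=A(D-X_1\Gamma_1)$ is observed. This holds with $\Gamma_1=0$ if $X_0$ contains the covariates that predict $D$, and it is no restriction if $X_1$ is absent. With $P_{AU}$ the projection onto the columns of $AU$, define

$$
\rho^2=\|P_{AU}\,\omega\|^2,\qquad T=\frac{N-r}{r}\cdot\frac{\rho^2}{1-\rho^2}. \tag{4}
$$

We reject $H_0$ when $T>F_{r,N-r,\alpha}$.

**Theorem 1.** *Suppose the rows of $U$ are Gaussian and $Y$ is independent of $U$, as it is under $H_0$. Then $T\sim F_{r,N-r}$ for all $n$, $p$, $K$ and $\lambda$.*

Fitting the nuisance model without the tested covariates in order to obtain exact level is the distillation idea of Liu et al. (2022). The substance of this paper is the analysis of power.

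The **oracle test** is (4) with $\omega$ replaced by the unit vector $\omega^*$ proportional to $A\{g(Y)-X_1\beta_1\}$. It knows both $g$ and $\beta_1$. When $X_1$ is absent, it is the classical $F$-test applied to $g(Y)$. We write $\pi_n(\theta)$ and $\pi_n^*(\theta)$ for the powers of our test and the oracle test.

### 3.2 Assumptions

**Assumptions on the design.**

(A1) The rows of $U$ are Gaussian.

(A2) For a constant $c_0\in(0,1)$, $\min_i a_i\ge c_0$ and $r\le(1-c_0)N$. The columns of $X_1$ have norm at most $\sqrt n$.

**Assumption on the tuning parameters.**

(A3) $K\to\infty$, $K=O(n^{1/11})$ and $\lambda\gg K^3L^2n^{-3/4}$.

**Assumption on the signal.** For a nonrandom error vector $\varepsilon$, put

$$
\sigma^2=\|A\varepsilon\|^2/N,\qquad \mu=X\beta+(I-A)\varepsilon .
$$

Given any sequence $\eta_n\to0$, let $\Theta_n$ be the set of all $(g,\beta,\varepsilon,\theta,\Sigma)$ with $\sigma>0$ and

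$$
\lambda\|\beta_1\|_1^2\le\eta_n^2\sigma^2,\qquad
\sum_{i}\big(|\mu_i|-\eta_n\sqrt K\sigma\big)_+^2\le\eta_n^2n\sigma^2,\qquad
N\theta^T\Sigma\theta\ge c_0\sigma^2. \tag{5}
$$

The first two conditions limit the nuisance signal relative to the noise, while allowing it to grow. The third excludes alternatives against which the oracle has trivial power. The direction of the residual vector $A\varepsilon$ is unrestricted.

### 3.3 Comparison with the Oracle

**Theorem 2.** *Under (A1)–(A3),*

$$
\liminf_{n\to\infty}\ \inf_{\Theta_n}\ \{\pi_n(\theta)-\pi_n^*(\theta)\}\ \ge\ 0 .
$$

**Remark 3.1.** By conditioning, the theorem applies to any random errors for which (5) holds with probability tending to one. They may be dependent, heteroscedastic, discrete or heavy-tailed, and they may contain nonlinear effects of $X$.

**Remark 3.2.** Both $r$ and the rank of $X_0$ may be proportional to $n$. There is no minimal signal condition and no eigenvalue condition on $X_1$. If $\|\beta_1\|=O(\sigma)$, a suitable $\lambda$ permits $o\{n^{3/4}/(K^3L^2)\}$ nonzero penalized coefficients.

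To identify the case of equality, we specialize to i.i.d. errors.

(A4) The $\varepsilon_i$ are i.i.d. from a fixed law with mean zero and variance $\sigma^2\in(0,\infty)$. Also $\lambda\|\beta_1\|_1^2\to0$, and $\mu^0=X\beta$ satisfies

$$
\lim_{B\to\infty}\limsup_{n}\ \frac1n\sum_i(\mu_i^0)^2\,1\{|\mu_i^0|>B\}=0 .
$$

**Theorem 3.** *Assume (A1)–(A4) and $\liminf N\theta^T\Sigma\theta>0$.*

*(i) If the errors are normal, then $\pi_n(\theta)-\pi_n^*(\theta)\to0$.*

*(ii) Otherwise there is $\kappa>0$, not depending on $\theta$, $\Sigma$ or $r$, such that*

$$
\liminf_n\ \{\pi_n(\theta)-\pi_n^*((1+\kappa)\theta)\}\ge0 .
$$

Thus the efficiency relative to the oracle equals one at the normal law and is at least $(1+\kappa)^2>1$ at any other law.

### 3.4 Non-Gaussian and Estimated Innovations

Now replace $AU$ in (4) by $A(D-X_1\hat\Gamma_1)$, where $\hat\Gamma_1$ is computed from $(X,D)$.

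**Theorem 4.** *Assume (A2)–(A4), and let the errors have an absolutely continuous density with finite Fisher information. Let $r$ and the law of the rows of $U$ be fixed. Suppose each column of $\hat\Gamma_1-\Gamma_1$ has $\ell_1$ norm $o_p\{(n\lambda)^{-1/2}\}$. If $U$ is not Gaussian, suppose also that*

$$
\|A\|_\infty\Big(K+\lambda^{-1/2}\max_{i,j}|X_{1,ij}|\Big)=o(\sqrt n). \tag{6}
$$

*Then $\pi_n(0)\to\alpha$. If $\sqrt N\theta\to\theta_0\ne0$, then*

$$
\liminf_n\pi_n(\theta)\ge\mathcal P_r\big\{(1+\kappa)^2\,\theta_0^T\Sigma\theta_0/\sigma^2\big\},
$$

*where $\kappa=0$ for normal errors and $\kappa>0$ otherwise.*

**Remark 3.3.** If $X_0$ is the intercept alone, then $\|A\|_\infty\le2$ and (6) holds for bounded covariates. Independently randomized treatments are covered with $\hat\Gamma_1=\Gamma_1=0$. An estimator with the usual Lasso error $O_p(s_\Gamma\sqrt{L/n})$ for $s_\Gamma$-sparse columns meets the condition when $s_\Gamma^2\lambda L\to0$.

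The assumption on $D$ cannot simply be deleted, even for normal errors.

**Proposition 2.** *Let the $x_i$ be i.i.d. uniform on $\{-1,0,1\}$, and let $g(Y_i)=\beta x_i+\theta x_i^2+\varepsilon_i$ with independent standard normal errors. For every $\eta>0$ there are $\beta$ and $\theta_0$ with the following property. At $g(y)=y$ and $\theta=\theta_0/\sqrt n$, the classical $F$-test has limiting power above $1-\eta$. Every test of $\theta=0$ that has level $\alpha$ for all $g$ has power below $\alpha+\eta$ there for large $n$.*

## 4 Discussion

In the designs considered here, fitting an unknown transformation by the Box-Cox likelihood costs no asymptotic power, whatever the errors are. The weights $\hat\delta_k$ also address the weighting question of Zhou and Zou (2024), although for a different criterion than composite probit regression. They attain the oracle's power under normal errors and exceed it otherwise.

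The results do not contain those of Zhou and Zou. Their theory covers fixed tested covariates and nonhomogeneous hypotheses under normality. It also uses a minimal signal condition to discard inactive covariates, whereas our benchmark adjusts $D$ for all of $X$. We have not optimized the exponents in (A3), and we have not studied the finite-sample choice of $K$ and $\lambda$. In the setting of Theorem 1, that choice cannot affect the level.

## A Appendix

### A.1 Lemmas

The first two lemmas are deterministic. They hold for any matrix $R$ with entries in $[0,1]$.

**Lemma 1.** *The solution of (2) satisfies $J(\hat\zeta)=1$ and*

$$
\frac1K\sum_k\frac{\delta_k}{\hat\delta_k}\le J(\zeta)\quad\text{for all }\zeta. \tag{7}
$$

*Moreover $\|X_1^T\hat e\|_\infty\le\sqrt{N\lambda}$, and under (A2), $\min_kK\hat\delta_k\ge c$.*

*Proof.* By the first-order condition, the left side of (7) is the derivative of $J^2/2$ at $\hat\zeta$ in the direction $\zeta$. This derivative equals $J(\hat\zeta)^2$ when $\zeta=\hat\zeta$, and it is always at most $J(\hat\zeta)J(\zeta)$. This proves the first two claims.

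The first-order condition in $b$ gives
$$
N^{-1/2}|b^TX_1^T\hat e|\le\lambda\|\hat b\|_q\|b\|_q\le\sqrt\lambda\|b\|_1 .
$$
Finally, taking $\delta$ to be a coordinate vector and $b=0$ in (7) gives $1/(K\hat\delta_k)\le(n/N+1)^{1/2}$. ∎

In particular, $\|\hat e\|\le1$, $\|\hat\delta\|\le\sqrt K$ and $\|\hat b\|_q\le\lambda^{-1/2}$.

**Lemma 2.** *Let $\bar\zeta$ and $\bar e$ be the solution and residual obtained from a second matrix $\bar R$, and put $\Delta=N^{-1/2}\|R-\bar R\|_F$. Then*

$$
\mathcal D^2:=\|\hat e-\bar e\|^2+\frac{\|\hat\delta-\bar\delta\|^2}{K}+\frac1K\sum_k\frac{(\hat\delta_k-\bar\delta_k)^2}{\hat\delta_k\bar\delta_k}+\frac\lambda L\|\hat b-\bar b\|_q^2\le2K\Delta^2 .
$$

*Proof.* Put $E=N^{-1/2}A(R-\bar R)$. The residual maps of $R$ and $\bar R$ send $\hat\zeta-\bar\zeta$ to $\hat e-\bar e-E\bar\delta$ and $\hat e-\bar e-E\hat\delta$, respectively. For $1<q\le2$, the function $\|b\|_q^2/2$ is $(q-1)$-strongly convex in $\|\cdot\|_q$ (Ball, Carlen and Lieb, 1994). Subtracting the two first-order conditions in the direction $\hat\zeta-\bar\zeta$ therefore gives

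$$
\begin{aligned}
\mathcal D^2&\le(\hat e-\bar e)^TE\bar\delta-\bar e^TE(\hat\delta-\bar\delta)\\
&\le\Delta\big(\sqrt K\|\hat e-\bar e\|+\|\hat\delta-\bar\delta\|\big)\le\sqrt{2K}\,\Delta\,\mathcal D. \qquad\blacksquare
\end{aligned}
$$

For the remaining lemmas, assume (A1)–(A3), and let $\varepsilon$ be nonrandom and $\theta\ne0$. Multiplying $U$ on the right by an invertible matrix does not change $P_{AU}$. We may thus take $U=(\xi,U')$ to have i.i.d. standard normal entries, with

$$
W:=g(Y)=m+t\xi,\qquad m=X\beta+\varepsilon,\qquad t^2=\theta^T\Sigma\theta .
$$

Define

$$
F(w)=\frac1N\sum_ia_i\Phi\Big(\frac{w-m_i}{t}\Big),\qquad f=F',\qquad Q=F^{-1},\qquad \bar R_{ik}=\mathbb E\,\ell_k(F(W_i)).
$$

Let $\bar\zeta$ and $\bar e$ correspond to this nonrandom matrix $\bar R$, and set

$$
h_k=t\sqrt N\,K\int_{I_k}f(Q(v))\,dv,\qquad
M=\frac1K\sum_kh_k=t\sqrt N\int f^2,\qquad
\bar S=\sum_kh_k\bar\delta_k .
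$$

The signal itself smooths the distribution $F$, which is why no smoothness of $m$ will be needed.

We also use the following bound. If $(x_i,z_i)$ are independent centered pairs with $\mathbb Ex_i^2=1$, then expanding the square and using $\sum_iA_{ij}^2=a_j$ gives

$$
\mathbb E\Big(\sum_{i\ne j}A_{ij}x_iz_j\Big)^2\le2\sum_ja_j\mathbb Ez_j^2. \tag{8}
$$

**Lemma 3.** *For every $m\in\mathbb R^n$ and $t>0$, with $\Delta$ and $E$ as above,*

$$
\mathbb E\Delta^2\le CK^2n^{-3/4}(1+M)^{3/2},\qquad
\mathbb E\|E^T\xi-h\|^2\le CKn^{-1/2}(1+M)\log n .
$$

*Proof.* Put $H=Ntf$, so that $\int H\,dF=\sqrt NM$. Since $\Phi(1-\Phi)\le C\varphi$,

$$
\sum_ia_i\operatorname{Var}1\{W_i>w\}\le CH(w). \tag{9}
$$

*First bound.* On $[0,1]$ we have $\sum_k|\ell_k(s)-\ell_k(s')|=K|s-s'|$. Jensen's inequality, applied with an independent copy of $W_i$, gives

$$
\mathbb E\sum_k(R_{ik}-\bar R_{ik})^2\le2K^2\big[\mathbb E\{s_i-F(W_i)\}^2+2\operatorname{Var}F(W_i)\big].
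$$

Given $W_i=w$, the variable $s_i-F(w)$ has mean at most $1/N$ in absolute value. By (9), its variance is at most $CH(w)/N^2$. Since $a_i\ge c_0$,

$$
\sum_i\mathbb E\{s_i-F(W_i)\}^2\le C(1+\sqrt NM)/N .
$$

By the Gaussian Poincaré inequality,

$$
\sum_i\operatorname{Var}F(W_i)\le CNt^2\int f^3\le C\sqrt NM\,\sup_w tf(w).
$$

Let $\nu$ be the largest value of $N^{-1}\sum_ia_i1\{m_i\in\mathcal I\}$ over intervals $\mathcal I$ of length $t$. Summing over a partition of the line into such intervals gives $tf\le C\nu$ everywhere. On a maximizing interval, $tf\ge\varphi(1)\nu$. Hence

$$
\sup_w tf(w)\le C\Big(t\int f^2\Big)^{1/2}=C(M/\sqrt N)^{1/2}.
$$

Combining these estimates and dividing by $N$ proves the first bound.

*Second bound.* Fix $v\in(0,1)$. Write $\tilde y_i=1\{s_i>v\}$, $y_i=1\{W_i>Q(v)\}$, $\bar y=\mathbb Ey$ and $H_v=H(Q(v))$. The $k$th column of $R-\bar R$ is $K\int_{I_k}(\tilde y-\bar y)\,dv$, and $h_k=N^{-1/2}K\int_{I_k}H_v\,dv$. By Jensen's inequality, it suffices to prove

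$$
\mathbb E\{\xi^TA(\tilde y-\bar y)-H_v\}^2\le C(1+H_v)\log n. \tag{10}
$$

Since $\mathbb E[\xi_i1\{\xi_i>x\}]=\varphi(x)$, the variable $\xi^TA(y-\bar y)$ has mean $H_v$. Its off-diagonal part has variance at most $CH_v$ by (8) and (9). Its diagonal part has variance at most $C(1+H_v)\log n$, by (9) and truncation of $\xi_i^2$ at $10\log n$.

It remains to treat $\xi^TA(\tilde y-y)$. Both $\tilde y$ and $y$ indicate sets consisting of the largest observations, so these sets are nested. Almost surely there are no ties, and then $\sum_ia_i\tilde y_i$ is within one of $N(1-v)=\sum_ia_i\bar y_i$. Therefore

$$
c_0\|\tilde y-y\|_1\le1+\Big|\sum_ia_i(y_i-\bar y_i)\Big|,
$$

and (9) gives $\mathbb E\|\tilde y-y\|_1^2\le C(1+H_v)$. Now use $|\xi^TA(\tilde y-y)|\le\|A\xi\|_\infty\|\tilde y-y\|_1$. Each coordinate of $A\xi$ is normal with variance at most one, so the event $\|A\xi\|_\infty^2>10\log n$ contributes $O(1)$ to the second moment. This proves (10). ∎

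**Lemma 4.** *Uniformly in $m$ and $t$,*

$$
\xi^T\hat e=\xi^T\bar e+h^T\hat\delta+o_p(1+M),\qquad h^T\hat\delta\ge cM. \tag{11}
$$

*If $M=O(n^{1/4})$, then also*

$$
\xi^T\hat e=\xi^T\bar e+\bar S+o_p(1+\bar S),\qquad \|\hat e-\bar e\|=o_p(1). \tag{12}
$$

*Proof.* Lemmas 2 and 3 give $\mathcal D=O_p\{K^{3/2}n^{-3/8}(1+M)^{3/4}\}$. Decompose

$$
\xi^T(\hat e-\bar e)-h^T\hat\delta
=(E^T\xi-h)^T\hat\delta+\frac{\xi^TA\bar R(\hat\delta-\bar\delta)}{\sqrt N}-\frac{\xi^TAX_1(\hat b-\bar b)}{\sqrt N}.
$$

The three terms are bounded as follows.

- The first is $O_p\{Kn^{-1/4}\sqrt{(1+M)\log n}\}$, by Lemma 3 and $\|\hat\delta\|\le\sqrt K$.
- The second is $O_p(K\mathcal D)$, because $N^{-1/2}\|\bar R^TA\xi\|=O_p(\sqrt K)$.
- The third is $O_p(L\lambda^{-1/2}\mathcal D)$, because $N^{-1/2}\|X_1^TA\xi\|_\infty=O_p(\sqrt L)$.

By (A3), each is $o_p(1+M)$. Lemma 1 gives $h^T\hat\delta\ge cM$, which proves (11). It likewise gives $\bar S\ge cM$.

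If $M=O(n^{1/4})$, then $\sqrt K\mathcal D=O_p(K^2n^{-3/16})=o_p(1)$. The third term of $\mathcal D^2$ then shows that $\max_k|\hat\delta_k/\bar\delta_k-1|=o_p(1)$. Thus $h^T\hat\delta=\bar S\{1+o_p(1)\}$, and (12) follows. ∎

The next lemma is the efficiency inequality. Its use of the Cauchy–Schwarz inequality is in the spirit of the proof of the classical bound by Gastwirth and Wolff (1968).

**Lemma 5.** *Let $\psi$ be bounded, nondecreasing and 2-Lipschitz, and put $\operatorname{osc}\psi=\sup\psi-\inf\psi$. For every $b$,*

$$
\bar S\ge t\sqrt N\;\frac{\big(\int\sqrt{\psi'}\,dF\big)^2}{N^{-1/2}\|A\{\psi(m)-X_1b\}\|+\sqrt\lambda\|b\|_1+C(t+K^{-1/2}\operatorname{osc}\psi)} .
$$

*Proof.* Let $\delta_k=\int_{I_k}\psi'(Q)/f(Q)\,dv$ be the increment of $\psi\circ Q$ over $I_k$. By Cauchy–Schwarz,

$$
\frac{h_k\delta_k}{K}\ge t\sqrt N\Big(\int_{I_k}\sqrt{\psi'(Q)}\,dv\Big)^2 .
$$

Let $\bar J$ be the norm built from $\bar R$. A second application of Cauchy–Schwarz, followed by (7), gives

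$$
t\sqrt N\Big(\int\sqrt{\psi'}\,dF\Big)^2\le\Big(\sum_k\sqrt{h_k\delta_k/K}\Big)^2\le\bar S\cdot\frac1K\sum_k\frac{\delta_k}{\bar\delta_k}\le\bar S\,\bar J(\delta,b).
$$

To bound $\bar J(\delta,b)$, put $G=\inf\psi+\sum_k\delta_k\ell_k$. Then $\mathbb EG(F(W_i))=\inf\psi+(\bar R\delta)_i$, and $|G-\psi\circ Q|\le\delta_k$ on $I_k$. Hence

$$
\frac1N\sum_ia_i\{\mathbb EG(F(W_i))-\mathbb E\psi(W_i)\}^2\le\frac{\|\delta\|^2}{K}\le\frac{(\operatorname{osc}\psi)^2}{K}.
$$

Also $|\mathbb E\psi(W_i)-\psi(m_i)|\le2t$. Since $A$ annihilates constants and $a_i\ge c_0$, the triangle inequality bounds $\bar J(\delta,b)$ by the stated denominator. ∎

**Lemma 6.** *Suppose that $\|A\varepsilon\|^2/N\to1$, that $\liminf t\sqrt N>0$, and that $|m_i|\le\sqrt K$ for all but $o(n)$ indices. Let $\gamma\ge1$ be a constant such that $\bar S\ge\{\gamma-o(1)\}t\sqrt N$ along every subsequence on which $t\to0$. Then*

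$$
\liminf_n\{\pi_n(\theta)-\pi_n^*(\gamma\theta)\}\ge0 .
$$

*Proof.* It suffices to find, within any subsequence, a further subsequence on which the conclusion holds. We may therefore assume that $r$ is constant or tends to infinity, and that the nonrandom quantities below converge in $[0,\infty]$.

**Step 1: Reduction to one coordinate.** Put $\tau=\sqrt N\,\xi^T\omega/\|A\xi\|=\xi^T\omega\{1+o_p(1)\}$. The vector $\omega$ depends only on $\xi$. Projecting first on $A\xi$ and then using the rotation invariance of $AU'$ gives

$$
1-\rho^2=(1-\tau^2/N)V,\qquad V\sim\operatorname{Beta}\Big(\frac{N-r}2,\frac{r-1}2\Big),
$$

with $V$ independent of $\xi$, and $V=1$ if $r=1$.

If $r$ is constant, then $N(1-V)\Rightarrow\chi^2_{r-1}$. So $\tau\Rightarrow N(x,1)$ implies that the power tends to $\mathcal P_r(x^2)$.

If $r\to\infty$, then $V$ and the null law of $1-\rho^2$ are both asymptotically normal. Each has mean $(N-r)/N+O(1/N)$ and variance asymptotic to $2r(N-r)/N^3$. The power is therefore

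$$
\mathbb E\,\Phi(\tau^2/\varsigma_n-z_\alpha)+o(1),\qquad \varsigma_n=\sqrt{2rN/(N-r)}\asymp\sqrt r. \tag{13}
$$

In both cases the power tends to one if $\tau^2/\sqrt r\to\infty$ in probability. The same statements hold for the oracle, with $\tau^*$ defined from $\omega^*$.

**Step 2: Large $M$.** We have $|\xi^T\omega|\ge|\xi^T\hat e|$ and $\xi^T\bar e=O_p(1)$. If $M/r^{1/4}\to\infty$, then (11) gives $\pi_n(\theta)\to1$.

**Step 3: The case $M=O(r^{1/4})$.** For large $n$, $F$ gives mass at least $1/2$ to $[-\sqrt K-t,\sqrt K+t]$. By Cauchy–Schwarz, $M\ge c\,t\sqrt N/(\sqrt K+t)$. As $M=O(n^{1/4})$, it follows that $t\to0$. So the assumed bound on $\bar S$ and the expansion (12) both apply. For the oracle at $\gamma\theta$,

$$
\xi^T\omega^*=\frac{\xi^TA\varepsilon+\gamma t\|A\xi\|^2}{\|A\varepsilon+\gamma tA\xi\|}=Z+\gamma t\sqrt N+o_p(1+t\sqrt N),\qquad Z\sim N(0,1). \tag{14}
$$

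Suppose $r\to\infty$, and let $x=\lim\gamma^2t^2N/\varsigma_n$. By (14), $\tau^{*2}/\varsigma_n\to x$ in probability. By (12), $|\tau|\ge\{\gamma-o_p(1)\}t\sqrt N-O_p(1)$. The conclusion follows from (13).

Suppose $r$ is constant. Let $S=\lim\bar S$, $u=\lim t\sqrt N$ and $s=\lim\|\bar e\|$. Then $S\ge\gamma u>0$ and $s\le1$. If $S=\infty$ or $s=0$, then (12) gives $\tau\to\infty$ in probability. Otherwise $\tau\Rightarrow N(S/s,1)$ and $\tau^*\Rightarrow N(\gamma u,1)$. Since $S/s\ge\gamma u$ and $\mathcal P_r$ is increasing, the proof is complete. ∎

### A.2 Proofs of Proposition 1 and Theorem 1

By Cauchy–Schwarz and (7),

$$
1\le\Big(\frac1K\sum_k\frac{\hat\delta_k}{\delta_k^\circ}\Big)\Big(\frac1K\sum_k\frac{\delta_k^\circ}{\hat\delta_k}\Big)\le\Big(\frac1K\sum_k\frac{\hat\delta_k}{\delta_k^\circ}\Big)J(\zeta^\circ),
$$

so $\hat\zeta$ satisfies (3). Conversely, let $J(\zeta)=1$ and suppose (3) holds. Taking $\zeta^\circ=\hat\zeta$ gives $K^{-1}\sum_k\delta_k/\hat\delta_k\ge1$. Then (7) gives $J(\zeta+\hat\zeta)\ge2$, and strict convexity of $J^2$ forces $\zeta=\hat\zeta$. This proves Proposition 1.

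For Theorem 1, the column space of $AU$ is uniformly distributed among the $r$-dimensional subspaces of the range of $A$, and it is independent of $\omega$. Hence $\rho^2\sim\operatorname{Beta}(r/2,(N-r)/2)$, which is the claim. ∎

### A.3 Proof of Theorem 2

It suffices to consider an arbitrary sequence of points of $\Theta_n$. Rescale $g$ so that $\sigma=1$. By enlarging $\eta_n$, we may assume that $B=\eta_n\sqrt K\to\infty$.

We have $m=\mu+A\varepsilon$, and (5) gives $\|\mu-\mu^{[B]}\|\le\eta_n\sqrt n$. Thus $\|m-\mu^{[B]}\|\le\sqrt N+\eta_n\sqrt n$. In particular, only $O(n/B^2)=o(n)$ indices have $|m_i|>2B$.

Take $\psi(w)=w^{[3B]}$ and $b=\beta_1$ in Lemma 5. The function $\psi$ is 1-Lipschitz and fixes $\mu^{[B]}$, and $AX_1\beta_1=A\mu$. Therefore

$$
\|A\{\psi(m)-X_1\beta_1\}\|\le\|m-\mu^{[B]}\|+\|\mu-\mu^{[B]}\|\le\sqrt N\{1+o(1)\}.
$$

Moreover $\sqrt\lambda\|\beta_1\|_1\le\eta_n$ and $K^{-1/2}\operatorname{osc}\psi=6\eta_n$. Along any subsequence with $t\to0$,

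$$
\int\sqrt{\psi'}\,dF=F(3B)-F(-3B)\to1,
$$

so $\bar S\ge\{1-o(1)\}t\sqrt N$. Lemma 6 with $\gamma=1$ completes the proof. ∎

### A.4 Proof of Theorem 3

Take $\sigma=1$, so that $m=\mu^0+\varepsilon$. The law of large numbers and (8) give $\|A\varepsilon\|^2/N\to1$ in probability. Let $B=K^{1/4}$. By (A4), $\|m-m^{[B]}\|^2=o_p(n)$, and only $o_p(n)$ indices have $|m_i|>B-1$.

**Step 1: A perturbed scale.** Fix $u>0$ and $s\in[0,1]$, and let $\phi=\phi_n$ be a nonrandom phase. Put

$$
\Lambda(w)=u^{-1}\sin(uw+\phi),\qquad \psi(w)=w^{[B]}+s\Lambda(w^{[B]}).
$$

This $\psi$ is admissible in Lemma 5, and $\operatorname{osc}\psi\le4B=o(\sqrt K)$. Define the bounded sequences

$$
d_1=\frac1N\sum_ia_i\mathbb E\Lambda'(m_i),\qquad d_2=\frac1N\sum_ia_i\mathbb E\{\varepsilon_i\Lambda(m_i)\}.
$$

The variable $\varepsilon^TA\Lambda(m)$ has mean $Nd_2$. Centering $\Lambda(m)$ and applying (8) shows that its variance is $O(n)$. Hence

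$$
N^{-1}\|A\{\psi(m)-X_1\beta_1\}\|^2\le1+2sd_2+\frac{s^2}{c_0u^2}+o_p(1).
$$

Since $\sqrt{1+x}\ge1+x/2-x^2/2$ for $|x|\le1$, we also have

$$
\frac1N\sum_ia_i\sqrt{1+s\Lambda'(m_i)}\ge1+\frac{sd_1}{2}-\frac{s^2}{2}-o_p(1).
$$

Pass to a subsequence on which all these remainders, which involve only $\varepsilon$, vanish almost surely, and condition on $\varepsilon$. When $t\to0$, the left side of the last display differs from $\int\sqrt{\psi'}\,dF$ by $o(1)$. For small $s$, Lemma 5 now gives

$$
\bar S\ge t\sqrt N\,\{1+s(d_1-d_2)-C_us^2-o(1)\}, \tag{15}
$$

where $C_u$ depends only on $u$ and $c_0$. Taking $s=0$, Lemma 6 and Fatou's lemma yield $\liminf\{\pi_n(\theta)-\pi_n^*(\theta)\}\ge0$ for every error law.

**Step 2: Non-normal errors.** Let $\chi$ be the characteristic function of $\varepsilon_1$. Direct calculation gives

$$
d_1-d_2=\operatorname{Re}\Big[\exp(\mathrm i\phi)\Big\{\chi(u)+\frac{\chi'(u)}{u}\Big\}\frac1N\sum_ja_j\exp(\mathrm iu\mu_j^0)\Big].
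$$

By (A4), there is $u_0>0$ such that the last average has modulus at least $1/2$ for all $u\le u_0$ and all large $n$.

If $\chi'(u)+u\chi(u)$ vanished on $(0,u_0]$, then $\chi$ would equal $\exp(-u^2/2)$ near zero. The errors would then have the moments of the normal law, and so would be normal. We can therefore choose $u$ and $\phi_n$ so that $d_1-d_2$ is bounded below by a positive constant. For a small fixed $s>0$, the factor in (15) is then at least $1+\kappa-o(1)$ for some $\kappa>0$. Lemma 6 with $\gamma=1+\kappa$ and Fatou's lemma prove (ii).

**Step 3: Normal errors.** It remains to show that $\limsup\{\pi_n(\theta)-\pi_n^*(\theta)\}\le0$. If $t$ stays away from zero, the oracle's power tends to one, so assume $t\to0$. Gaussian regression gives

$$
\xi=\frac{t}{1+t^2}(W-\mu^0)+\frac{\xi'}{\sqrt{1+t^2}},
$$

where $\xi'$ is standard normal and independent of $W$. Since $\omega$ is a function of $W$, the conditional law of $\xi^T\omega$ given $W$ is normal with variance $1/(1+t^2)$. Its mean is at most $t\|A(W-\mu^0)\|=t\sqrt N\{1+o_p(1)\}$ in absolute value. Comparing with (14), through Step 1 of the proof of Lemma 6, gives the upper bound and proves (i). ∎

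### A.5 Proof of Theorem 4

Take $\sigma=1$ and $\Sigma=I$. Hold $\mu^0$ fixed in (1), and let $P_\theta$ be the law of $(U,W)$. Let $f_\varepsilon$ be the error density and put $z_i=-(f_\varepsilon'/f_\varepsilon)(W_i-\mu_i^0)$.

The pairs formed by the $i$th row of $U$ and $W_i-\mu_i^0$ are i.i.d., and their law is differentiable in quadratic mean at $\theta=0$. By van der Vaart (1998, Theorem 7.2), when $\sqrt N\theta\to\theta_0$,

$$
\log\frac{dP_\theta}{dP_0}=\theta^TU^Tz-\frac n2\|\theta\|^2\,\mathbb E_0z_1^2+o_p(1)\quad\text{under }P_0. \tag{16}
$$

In particular, $P_\theta$ and $P_0$ are mutually contiguous.

**Step 1: $1/\|\hat e\|=O_p(1)$ under $P_0$.** The null law of $\hat e$ does not involve $U$. For this step we may therefore use a single Gaussian column $\xi$ and the alternative $t=N^{-1/2}$.

Under $P_0$, $\xi^T\omega$ is standard normal. By contiguity, $|\xi^T\hat e|\le|\xi^T\omega|=O_p(1)$ under the alternative. Lemma 4 is uniform in $m$, so it applies conditionally on $\varepsilon$, and (11) gives $M=O_p(1)$. Then (12), together with (15) at $s=0$, gives

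$$
1-o_p(1)\le\xi^T\hat e-\xi^T\bar e\le\|\hat e\|\,O_p(1)+\|\bar e\|\,O_p(1)=\|\hat e\|\,O_p(1)+o_p(1).
$$

So $1/\|\hat e\|=O_p(1)$ under the alternative, and by contiguity also under $P_0$.

**Step 2: Estimation of $\Gamma_1$ is negligible.** Let $v$ be a column of $\hat\Gamma_1-\Gamma_1$. Lemma 1 and Step 1 give

$$
|\omega^TX_1v|\le\|v\|_1\sqrt{N\lambda}/\|\hat e\|=o_p(1).
$$

Also $\|X_1v\|\le\sqrt n\|v\|_1=o_p(\sqrt n)$, since $n\lambda\to\infty$. The law of large numbers and (8) give $U^TAU/N\to I$ in probability. Hence $rT=\|U^T\omega\|^2+o_p(1)$ under $P_0$, and by contiguity under $P_\theta$.

**Step 3: The limit does not depend on the law of $U$.** Under $P_0$, the pair $(\omega,z)$ is independent of $U$, and $\max_i|z_i|=o_p(\sqrt n)$. If $U$ is not Gaussian, Lemma 1, Step 1 and (6) give

$$
\|\omega\|_\infty\le\frac{\|A\|_\infty\big(K+3\lambda^{-1/2}\max_{i,j}|X_{1,ij}|\big)}{\sqrt N\,\|\hat e\|}=o_p(1).
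$$

Pass to a subsequence on which $n/N$ converges and the tight sequence $\varrho_n=N^{-1/2}\omega^Tz$ converges in law to some $\varrho$. Apply the Lindeberg theorem conditionally on $W$, or exact normality if $U$ is Gaussian. It shows that $(\varrho_n,U^T\omega,\theta^TU^Tz)$ converges jointly. Given $\varrho$, the last two limits are jointly Gaussian, the first of them is $N(0,I_r)$, and their covariance is $\varrho\theta_0$. In particular, $\pi_n(0)\to\alpha$.

By (16) and Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), under $P_\theta$ we have $U^T\omega\Rightarrow Z+\varrho\theta_0$, where $Z\sim N(0,I_r)$ is independent of $\varrho$. The limiting power is $\mathbb E\,\mathcal P_r(\varrho^2\|\theta_0\|^2)$.

The law of $\varrho$ does not involve $U$, so this limit is the same as for Gaussian $U$ with $\Gamma_1$ known. In that case Theorem 3 and (14) bound it below by $\mathcal P_r\{(1+\kappa)^2\|\theta_0\|^2\}$. ∎

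### A.6 Proof of Proposition 2

The classical $F$-test has limiting power $\mathcal P_1(2\theta_0^2/9)$ for every $\beta$. Choose $\theta_0>0$ so that this exceeds $1-\eta$.

For $\beta\ge4$, take a smooth function $a$ with $0\le a\le1$ and $|a'|\le1$, such that $a(y)=x^2$ whenever $x\in\{-1,0,1\}$ and $|y-\beta x|\le\beta/4$. Compare the two families

$$
Y=\beta x+\theta x^2+\varepsilon\qquad\text{and}\qquad Y-\theta a(Y)=\beta x+\varepsilon .
$$

For $|\theta|<1$, the second family lies in the null hypothesis, with $g(y)=y-\theta a(y)$. The two families agree at $\theta=0$ and are differentiable in quadratic mean there, with scores $x^2\varepsilon$ and $a(Y)\varepsilon-a'(Y)$. These scores coincide unless $|\varepsilon|>\beta/4$.

By the Hellinger bound for product measures, at $\theta=\theta_0/\sqrt n$ the total variation distance between the two samples has limit superior at most

$$
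\frac{\theta_0}{2}\Big[\mathbb E\big\{(1+|\varepsilon|)^2\,1(|\varepsilon|>\beta/4)\big\}\Big]^{1/2}.
$$

This is less than $\eta$ for large $\beta$, which proves the claim. ∎
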